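# THE MEMORY COST OF EXACT CONSENSUS IN DISTRIBUTED Q-LEARNING OVER LOSSY LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the memory that networked Q-learners need in order to agree exactly while remaining able to track a reward shift. Exact-Consensus Q-learning (ECQ) achieves both with three Q-tables per agent, provided that the graph is fixed and the reward differences depend only on the state and action. We show that either hypothesis can be removed with near-tabular memory, but that removing both has a price for every algorithm.

Consider $S$ states, $A$ actions, discount $\gamma$, shared uniform i.i.d. samples, deterministic local rewards $r^i(s,a,s')$, and messages lost independently with probability $q\in(0,1/2]$. Suppose that the agents store $M$ bits in total, reach exact consensus, and regain accuracy $\varepsilon$ within $\tau$ rounds of a reward shift. For $\varepsilon\le1/48$ and $S\ge\varepsilon^{-2}\log(2A)$, we prove
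$$\tau=\Omega\!\left(\frac{S^3A^2}{(1-\gamma)(SA+\varepsilon M)}\right).$$
For a fixed network, discount, accuracy and reward precision, a spanning-tree algorithm shows that the optimal recovery time is $\tilde\Theta(SA+S^3A^2/M)$ once $M\ge SA\,\mathrm{polylog}(SA)$. In the same lossy model, tracking transition shifts in any bounded time requires $\Omega(S^2A)$ bits at every agent. With independent reward noise, no amount of memory reconciles exact consensus with bounded recovery time.

## 1 INTRODUCTION

In a networked Markov decision problem, agents observe the same transitions and private rewards, and exchange messages to learn the optimal Q-function of their average reward. Diminishing step-sizes bring them to agreement but slow their reaction to change (Kar et al., 2013). For constant step-sizes with ordinary mixing, the known consensus bound retains a residual (Lim & Lee, 2025).

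ECQ (Anonymous, 2026) removes this residual at a constant step-size. Its Corollary 5.1 rests on two structural hypotheses. The communication graph is fixed, and the rewards have *deterministic heterogeneity*, meaning that $r^i-r^j$ is a function of $(s,a)$ alone. That paper's general model allows arbitrary rewards $r^i(s,a,s')$, and its conclusion proposes time-varying topologies as future work. This leads to our question:

*Can a learner with tabular memory stay both exact and responsive without these two hypotheses?*

Either hypothesis alone is enough. With neither, such a learner must recover more slowly by a factor of about $S$.

The reason has two parts. Over lossy links, reacting to private information always carries some risk of disagreement. An exact algorithm must therefore drive its rate of false reactions to zero, so it can react only to observations that an unchanged environment essentially could not have produced. Remembering mean rewards does not provide such evidence, because an unusual sample mean can always be bad luck. The agents have to remember information about individual transitions and wait for those transitions to recur.

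Our contributions are as follows.

1. We prove the displayed lower bound for arbitrary algorithms. They may be nonlinear, randomized and time-varying, know the graph and the transition kernel, and send messages of any length (Theorem 5.1).
2. We match it up to logarithms with an algorithm that audits part of the reward table. In an explicit range of $M$, the dependence on $\varepsilon$ and $1-\gamma$ also matches (Theorem 4.1 and Corollary 5.1).
3. Over lossy links, we show that tracking transition shifts forces every exact agent to hold a model-sized table, and that independent reward noise rules out exact responsive learning (Theorem 5.2 and Proposition 5.1).
4. Given a spanning tree, we show that the cost disappears if the links are reliable, if the heterogeneity is deterministic, or if a small positive consensus error is accepted (Proposition 4.1).

## 2 RELATED WORK

Convergence guarantees for distributed tabular Q-learning include those of Kar et al. (2013), Lim & Lee (2025) and Anonymous (2026). Maity et al. (2026) treat time-varying networks by running estimation and communication in parallel epochs, as our algorithms also do. Salgia & Chi (2024) prove communication lower bounds for federated Q-learning. We know of no earlier memory lower bound for exact consensus in this setting. Following Strehl et al. (2006), we regard $o(S^2A)$ memory as model-free.

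The obstruction to agreement over lossy links is the coordinated attack problem (Gray, 1978; Halpern & Moses, 1990). Varghese & Lynch (1996) quantify it for randomized protocols. Fraigniaud et al. (2025) determine the optimal expected discrepancy of two processes under random losses. Lemma 5.1 is the classical message-deletion argument, and we claim no novelty for it. By itself it does not forbid exact responsive learning, since Proposition 4.1 achieves this over lossy links.

The closest tradeoffs are the space–query bound for memory checking of Naor & Rothblum (2009) and the memory–sample bounds for distribution testing of Diakonikolas et al. (2019). Our audit, like the tester in the latter work, waits for collisions with stored samples. Our lower bound needs a different kind of hidden change, namely one that moves a mean reward. A few counters detect such a change with small error probability, so the difficulty arises only when false alarms must vanish. We handle it by combining an entropy bound with the union-of-random-sets argument of Bollobás & Thomason (1987).

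## 3 PRELIMINARIES

**Networked Markov decision problem.** There are $N\ge2$ agents on a connected undirected graph with edge set $\mathcal E$. In round $k$, all agents see the same transition $\omega_k=(s_k,a_k,s_k')$. It is drawn independently of the past, with $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot\mid s_k,a_k)$, where $d_{\min}:=\min d>0$. Agent $i$ also sees its reward $r^i(\omega_k)\in\{0,1/g,\dots,1\}$, for an integer $g\ge1$.

An *instance* is a tuple $(P,r^1,\dots,r^N)$. Rewards are thus deterministic functions of the transition unless we explicitly allow noise. The team reward is $\bar r=N^{-1}\sum_i r^i$, its mean at $(s,a)$ is $R(s,a)$, and its optimal Q-function is $Q^*$.

Each message is lost independently with probability $q\in[0,1/2]$, and the sender is not told. The case $q=0$ is the communication model of ECQ.

**Notation.** We write $H=1/(1-\gamma)$, $V_Q(s)=\max_aQ(s,a)$ and $\|\cdot\|=\|\cdot\|_\infty$, and fix $\varepsilon\in(0,1]$. Entropy, written $\mathrm{Ent}$, and mutual information are measured in bits. A tilde hides factors polylogarithmic in $S,A,N,H,g,1/\varepsilon,1/d_{\min}$ and the reciprocal of any stated tolerance.

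**Definition 3.1 (Algorithm).** *Before round $k$, agent $i$ holds a state $X_k^i\in\{0,1\}^{M_i}$, which determines its output $Q_k^i$. The initial states do not depend on the instance. In each round, the agent computes messages to its neighbors from its state and observation. It then computes a new state from these data and the messages delivered to it. All maps are measurable and may depend on $i$, $k$, the graph, $q,d,\gamma,\varepsilon$, and a shared random seed $\xi$. The total memory is $M=\sum_iM_i$.*

We count bits because an unrestricted real register can encode any table. Storing the variables of ECQ in words of logarithmic length takes $M=\tilde O(NSA)$.

**Definition 3.2 (Exactness).** *Let $D_k=\max_{i,j}\|Q_k^i-Q_k^j\|$. An algorithm is exact if $\mathbb E D_k\to0$ on every fixed instance.*

No rate is required, so this is weaker than the geometric decay proved for ECQ.

**Definition 3.3 (Recovery time).** *A reward shift at time $k$ replaces the reward functions by new ones, possibly identical, from round $k$ onward. An algorithm has recovery time $\tau\ge1$ if, for every instance, every $k\ge0$, every single reward shift at $k$, and every $t\ge k+\tau$,*
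$$\Pr\Big(\max_i\|Q_t^i-Q^*_{\rm new}\|\le\varepsilon\Big)\ge\tfrac34 .$$
*Recovery from transition shifts is defined in the same way, with $P$ replaced instead.*

This formalizes the re-tracking experiment of Anonymous (2026).

## 4 EXACT AND RESPONSIVE ALGORITHMS

Our algorithms use a spanning tree rooted at agent 1, which ECQ does not need, and they send longer messages. Their role is to show what is attainable.

### 4.1 Two Subroutines

The first subroutine computes team rewards. The second is phased Q-learning (Kearns & Singh, 1999). Both lemmas are proved in Appendix A.1.

**Lemma 4.1.** *Fix an integer $\ell\ge1$ and divide time into frames of $T_F=2(N-1)\ell$ rounds. There is a protocol using $\tilde O(N\ell)$ bits per agent such that, at the end of each frame, every agent holds either the exact team rewards of the preceding frame or a failure symbol. All agents succeed with probability at least $1-2Nq^\ell$. The outcomes depend only on the losses during that frame.*

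**Lemma 4.2.** *Let $\theta=\varepsilon/(4H)$ and $\delta\in(0,1)$. There is a deterministic learner with $\tilde O(SA)$ bits that reads $L=\tilde O(H^5/(d_{\min}\varepsilon^2))$ samples and returns a table with entries in $[0,H]$. Suppose that the samples $(s,a,s',r)$ are independent, their transitions follow $(d,P)$, and each $r\in[0,1]$ is a multiple of $1/(Ng)$ with $|\mathbb E[r\mid s,a]-R(s,a)|\le\theta$. Then, with probability at least $1-\delta$, the table is within $\varepsilon$ of the optimal Q-function of $(P,R)$.*

We call one run of this learner an *epoch*.

### 4.2 Replicated Learning

**Algorithm 1 (Replicated learning).** Given $\eta\in(0,1]$, set $\delta=1/8$ and $\ell=\lceil\log_2(16NLH/\eta)\rceil$. Outputs and caches start at zero. After each frame, agent $i$ processes the preceding frame as follows.

1. If it obtained the team rewards, it feeds them to its own learner and caches the offsets $\bar r-r^i$.
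2. Otherwise, it feeds the learner $r^i$ plus the cached offset, clipped to $[0,1]$.
3. Whenever an epoch ends, it outputs the result and starts a new epoch.

The cache is absent, indexed by $(s,a)$, or indexed by $(s,a,s')$. An absent cache returns zero. The next proposition is proved in Appendix A.2.

**Proposition 4.1.** *Algorithm 1 recovers from reward and transition shifts in time $\tilde O(H^5/(d_{\min}\varepsilon^2)+N)$. With $\tilde O(SA+N)$ bits per agent, it satisfies the following.*

*(i) If $q=0$, then $D_k=0$ for all $k$, even with noisy rewards.*

*(ii) Under deterministic heterogeneity, almost surely $D_k=0$ for all large $k$.*

*(iii) On every instance, $\mathbb ED_k\le\eta$ for all $k$.*

*With $\tilde O(S^2A+N)$ bits per agent, it is exact on all instances.*

### 4.3 Audited Learning

To use less than a full table, the root freezes its output until it finds proof of a change.

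**Algorithm 2 (Audited learning).** Choose an integer $m$ with $640H/\varepsilon\le m\le S$. Set
$$\ell=\lceil\log_2 (4N)\rceil,\qquad T_0=\Big\lceil\frac{4S\log(100S)}{\theta d_{\min}}\Big\rceil,\qquad \delta=\frac1{100(T_0+2+3mSA)} .$$
The frames whose team rewards reach the root form its *stream*. The first $T_0$ stream samples are the *warm-up*. Outputs start at zero.

1. The root draws a set $U$ containing each state independently with probability $m/S$. If $|U|>2m$, it replaces $U$ by $\emptyset$.
2. During the warm-up, it stores $(s,a,s')$ with its team reward if $s'\in U$ or if this is one of the first $m$ visits to $(s,a)$.
3. Whenever a stored transition recurs with a different team reward, it overwrites the stored value.
4. It runs consecutive epochs on the stream. An epoch is *marked* if it begins within the first $T_0+L$ samples, or if an overwrite occurred in the preceding epoch. When a marked epoch ends, its result becomes the root's output.
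5. In every round, each agent sends its output to its children, who adopt it on receipt.

**Theorem 4.1.** *Algorithm 2 is exact, uses $M=\tilde O((m+N)SA+N^2)$ bits, and has recovery time*
$$\tau=O\!\left(\frac{HS}{d_{\min}\,\varepsilon\, m}\right)+\tilde O\!\left(\frac{H^5}{d_{\min}\varepsilon^2}+N\right).$$

The proof is in Appendix A.3.

## 5 LOWER BOUNDS

### 5.1 Two Key Lemmas

The first lemma says that agents who agree very reliably behave almost as if they had received no recent messages. The second says that a small memory cannot rule out a run of unusually high rewards. Their proofs are in Appendices A.4 and A.5.

**Lemma 5.1.** *Let $q\in(0,1/2]$. Fix the seed, all states at time $k$, and all observations in rounds $k,\dots,k+\tau-1$. Let $Q^{i,\varnothing}$ be agent $i$'s output at time $k+\tau$ if every message in these rounds is lost. With expectations over the losses,*
$$\mathbb E\|Q^i_{k+\tau}-Q^{i,\varnothing}\|\le\Lambda\,\mathbb ED_{k+\tau},\qquad\Lambda:=2q^{-2|\mathcal E|\tau}.$$

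**Lemma 5.2.** *Let $\Omega$ be a set of cells divided into $b$ blocks of size $n$. Let $u$ be uniform on $\{0,1\}^\Omega$, and let $X$ satisfy $I(u;X)\le M$. Independently of $(u,X)$, draw*

- *a uniform subset $K\subseteq\Omega$;*
- *an independent uniform block $B$;*
- *a set $F$ containing each cell of $B\setminus K$ independently with probability $\sigma>0$.*

*Then, with probability at least $1-3\sigma(M/b+2)$,*
$$\Pr(u_F\equiv1\mid X,K,u_K,B,F)\ge4^{-n}.\tag{1}$$

### 5.2 The Memory–Recovery Tradeoff

Combining the two lemmas gives our main result, proved in Appendix A.6.

**Theorem 5.1.** *Let $q\in(0,1/2]$, let $d$ be uniform, and suppose that $\varepsilon\le1/48$ and $S\ge\varepsilon^{-2}\log(2A)$. Every exact algorithm with $M$ bits and recovery time $\tau$ satisfies $\tau\ge SA/3$ and*
$$\tau>10^{-5}\,\frac{HS^3A^2}{SA+\varepsilon M}.\tag{2}$$
*More precisely, if an algorithm with $M$ bits and recovery time $\tau$ violates (2), then some fixed instance with rewards in $\{0,1\}$ has*
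$$\limsup_{k\to\infty}\mathbb ED_k\ge\frac{\varepsilon}{16}\,2^{-S}q^{2|\mathcal E|\tau}.\tag{3}$$

The bound (2) does not depend on $q$, so arbitrarily rare losses impose the full cost. The floor (3) is exponentially small. Proposition 4.1(iii) explains why it must be tiny: a tolerance $\eta$ costs only factors polylogarithmic in $1/\eta$. The tradeoff is therefore specific to exactness.

The next two corollaries are proved in Appendix A.7.

**Corollary 5.1 (Tightness).** *Assume the hypotheses of Theorem 5.1 and $S\ge640H/\varepsilon$.*

*(i) Fix the graph, $\gamma$, $\varepsilon$ and $g$. For $M\ge SA\,\mathrm{polylog}(SA)$, the least recovery time of an exact algorithm is $\tilde\Theta(SA+S^3A^2/M)$.*

*(ii) Every exact algorithm with $M\ge SA/\varepsilon$ has $\tau M=\Omega(HS^3A^2/\varepsilon)$. Algorithm 2 attains $\tau M=\tilde O(HS^3A^2/\varepsilon)$ whenever $\max\{N,640H/\varepsilon\}\le m\le\varepsilon S/H^4$.*

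The same obstruction appears on reliable graphs if communication is required to die out.

**Corollary 5.2.** *Let $q=0$, with $d,\varepsilon,S$ as in Theorem 5.1. Consider an algorithm with $M$ bits and recovery time $\tau$. If, on every fixed instance, the probability that any message is sent in round $k$ tends to zero, then (2) holds.*

### 5.3 Transition Shifts and Reward Noise

When transitions can change, a longer recovery time no longer saves memory, and the table cannot be divided among the agents. The following results are proved in Appendices A.8 and A.9.

**Theorem 5.2.** *Let $q\in(0,1/2]$, $\varepsilon\le1/8$ and $S\ge2$. If an exact algorithm recovers from transition shifts in some finite time $\tau$, then $M_i\ge S^2A/50$ for every agent $i$.*

For fixed $N$, Proposition 4.1 matches this up to logarithms.

**Proposition 5.1.** *Let $q\in(0,1/2]$ and $\varepsilon\le1/12$, and allow instances with independent Bernoulli rewards. Then no algorithm, even with unlimited memory, is exact and has finite recovery time.*

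If $N\ge3$, Theorems 5.1 and 5.2 and Proposition 5.1 also hold when both directions of a link fail together (see Appendix A.4). They therefore cover time-varying undirected graphs with independent edge failures.

## 6 CONCLUSIONS

Exact consensus and quick recovery are compatible with near-tabular memory if the links are reliable or the heterogeneity is deterministic. Without either, a model-free learner must recover more slowly, and we determined the tradeoff up to logarithms for a fixed network, discount, accuracy and reward precision. Our results concern shared i.i.d. samples and a single shift. The sharp dependence on $\varepsilon$ and $H$ outside the range of Corollary 5.1(ii) remains open, as does attaining the tradeoff without a spanning tree.

## A APPENDIX

We use the following Chernoff bounds. A sum of independent $[0,1]$ variables with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. If its mean is $\mu$, it exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

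### A.1 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Each agent buffers its observations from the current and preceding frames. Divide a frame into $2(N-1)$ slots of $\ell$ rounds.

Assign the first $N-1$ slots to the tree edges in upward order. In its slot, a child repeatedly sends the vector of reward sums over its subtree. It sends the failure symbol instead if a summand is missing. The remaining slots pass the root's result down the tree in the same way.

Any vector obtained is exact. Everyone succeeds unless some slot loses all $\ell$ of its messages, which has probability at most $2Nq^\ell$. □

*Proof of Lemma 4.2.* Set
$$n_1=\lceil H\log(4H/\varepsilon)\rceil,\qquad n_0=\lceil H^2\theta^{-2}\log(3SAn_1/\delta)\rceil .$$
Start from $Q=0$ and run $n_1$ phases of $\lceil2n_0/d_{\min}\rceil$ samples each. At the end of a phase, replace $Q(s,a)$ by the average of $r+\gamma V_Q(s')$ over that phase's first $n_0$ visits to $(s,a)$, rounded down to a multiple of $\theta$. Use zero if there were fewer visits. Entries remain in $[0,H]$, and a constant number of integer counters per pair suffices.

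A pair has too few visits with probability at most $e^{-n_0/4}$. Given the earlier phases and the sequence of pairs, its targets are independent and lie in $[0,H]$. By Hoeffding's inequality, their average deviates from its mean by more than $\theta$ with probability at most $2e^{-2n_0\theta^2/H^2}$.

A union bound shows that, with probability at least $1-\delta$, every phase applies the Bellman operator with error at most $3\theta$. Sampling, reward bias and rounding contribute $\theta$ each. The final error is then at most $\gamma^{n_1}H+3\theta H\le\varepsilon$. □

### A.2 Proof of Proposition 4.1

At any time, all outputs are zero or come from the same epoch. That epoch meets at most $L$ frames, so all of them succeed at all agents except with probability
$$2NLq^\ell\le\eta/(8H).$$
On success, every agent outputs the result of running the learner on the true team rewards. This proves (i) and (iii), with no cache.

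After a shift at $k$, the output at any time $t\ge k+2L+2T_F$ comes from an epoch lying entirely after the shift. All outputs are therefore accurate with probability at least $1-1/8-1/8$.

Under deterministic heterogeneity, $\bar r-r^i$ is a function of $(s,a)$. Almost surely, every pair eventually occurs in a frame that succeeds everywhere. From then on all caches are correct, so all agents feed identical samples to their learners regardless of losses. Their outputs coincide from the end of the next full epoch onward. This proves (ii).

For a general instance, index the cache by $(s,a,s')$ and apply the same argument to the transitions of positive probability. Since $D_k\le H$, eventual equality implies $\mathbb ED_k\to0$. □

### A.3 Proof of Theorem 4.1

**Memory and exactness.** The root stores at most $3m$ transitions per pair. The learner, outputs and buffers account for the remaining memory. On a fixed instance no overwrite occurs, so the root's output is eventually constant. It almost surely reaches every agent, and bounded convergence gives exactness.

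For recovery, fix a shift at time $k$, with old and new mean rewards $R$ and $R'$. Condition on all message losses. The stream then consists of independent samples, of which the first $k'$ precede the shift, for some fixed $k'$.

**Accuracy of marked epochs.** Call an epoch *valid* if it lies entirely after the shift or if $\|R-R'\|\le\theta$. Given the past, a valid epoch is inaccurate for $Q^*_{\rm new}$ with probability at most $\delta$, by Lemma 4.2.

Marking is decided before an epoch begins. Each stored value is overwritten at most once, so at most $T_0+2+3mSA$ epochs are marked. The expected number of marked, valid, inaccurate epochs is therefore at most $0.01$.

**Detection.** Put $T_1=\lceil40S/(d_{\min}m\theta)\rceil$. We claim that, with probability at least $0.96$, a marked valid epoch ends by stream position $k'+T_1+2L$.

If $\|R-R'\|\le\theta$, the first epoch qualifies. If $k'<T_0$, the first epoch after the shift qualifies.

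Otherwise, the warm-up precedes the shift, and some pair $x$ has $|R(x)-R'(x)|>\theta$. Write $p=P(\cdot\mid x)$, and let $C$ be the set of next states whose team reward at $x$ changed. Since rewards lie in $[0,1]$, we have $p(C)>\theta$. Define
$$C_h=\{s'\in C:p(s')\ge1/S\},\qquad C_l=\{s'\in C:\theta/(4S)\le p(s')<1/S\}.$$
The rest of $C$ has mass at most $\theta/4$. Hence $p(C_h)\ge\theta/2$ or $p(C_l)\ge\theta/4$.

- *Suppose $p(C_h)\ge\theta/2$.* While the observed part of $C_h$ has mass below $\theta/4$, each visit to $x$ finds a new element of $C_h$ with probability at least $\theta/4$. Compare with a binomial variable. Except with probability $e^{-m\theta/32}$, the first $m$ visits find either mass $\theta/4$ or at least $m\theta/8$ distinct elements. Since $m\le S$, they find mass at least $m\theta/(8S)$ in both cases.
- *Suppose $p(C_l)\ge\theta/4$.* For $U$ as first drawn, $S\,p(C_l\cap U)$ is a sum of independent $[0,1]$ variables with mean at least $m\theta/4$. Thus $p(C_l\cap U)\ge m\theta/(8S)$ except with probability $e^{-m\theta/32}$.

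As $m\theta\ge160$, the exceptional probability is below $0.01$.

These states are stored provided that $U$ is not discarded, the warm-up visits $x$ at least $m$ times, and it sees at $x$ every $s'$ with $p(s')\ge\theta/(4S)$. These three conditions fail with total probability at most
$$e^{-m/3}+e^{-m/4}+Se^{-T_0d_{\min}\theta/(4S)}\le0.02 .$$

When the required mass is stored, each post-shift stream sample hits a stored, changed transition with probability at least $d_{\min}m\theta/(8S)$. One of the first $T_1$ does so except with probability $e^{-5}<0.01$. The first hit causes an overwrite, so the following epoch is marked and valid. This proves the claim. All later epochs are valid too.

**Delays.** Frames reach the root independently with probability at least $1/2$. With probability at least $0.99$, the root therefore processes $T_1+2L$ post-shift samples within $O(T_1+L+T_F)$ rounds.

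Let $T_2=N\lceil\log_2(100N)\rceil$. Within the $T_2$ rounds before time $t$, give each tree edge its own interval of length $\lceil\log_2(100N)\rceil$, in downward order. With probability at least $0.99$, every edge delivers a message in its interval. A child never reverts to an older root output. Hence every output at time $t$ was the root's output at some time in $[t-T_2,t]$.

The failure probabilities sum to at most $0.07$. So $\tau=O(T_1+L+T_F+T_2)$ is a recovery time. □

### A.4 Proof of Lemma 5.1

Order the $h=2|\mathcal E|\tau$ message slots by round, breaking ties arbitrarily. Let $z$ be the random delivery pattern. Let $z^{(r)}$ be the pattern obtained by declaring its last $r$ slots lost.

The patterns $z^{(r)}$ and $z^{(r+1)}$ differ in at most one slot, and neither delivers anything in a later round. Only the recipient of that slot can distinguish them. Some agent therefore has the same final output under both. Applying the triangle inequality through these agents gives
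$$\|Q^i_{k+\tau}(z)-Q^{i,\varnothing}\|\le\sum_{r=0}^hD_{k+\tau}(z^{(r)}).$$

The law of $z^{(r)}$ is the law of $z$ conditioned on an event of probability $q^r$. Hence $\mathbb ED_{k+\tau}(z^{(r)})\le q^{-r}\,\mathbb ED_{k+\tau}(z)$. Finally, $\sum_{r=0}^hq^{-r}\le2q^{-h}$. □

If both directions of a link fail together, use one slot per edge and round. Deleting a slot then affects only its two endpoints, so the proof goes through for $N\ge3$. The lower bounds use the law of the losses only through this lemma.

### A.5 Proof of Lemma 5.2

The claim is vacuous if $\sigma>1/2$, so assume $\sigma\le1/2$. Put $Y=(X,K,u_K,B)$ and $h=|B\setminus K|$. Let $\nu$ be the conditional law of $u_{B\setminus K}$ given $Y$, and let $\Delta=h-\mathrm{Ent}(\nu)$.

**A typical block has nearly full entropy.** For each fixed $K$, subadditivity gives
$$\sum_B\mathrm{Ent}(u_{B\setminus K}\mid X,u_K)\ \ge\ \mathrm{Ent}(u\mid X)-|K|\ \ge\ |\Omega\setminus K|-M .$$
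Therefore $\mathbb E\Delta\le M/b$.

**Many sets can be filled with ones.** Fix $Y$ and let $\Gamma=\{v:\nu(v)\ge4^{-n}\}$. This set is nonempty, and its complement has $\nu$-mass at most $2^{-n}$. Conditioning on membership in $\Gamma$ gives
$$\mathrm{Ent}(\nu)\le1+\log_2|\Gamma|+n2^{-n}\le2+\log_2|\Gamma| .$$
Define
$$\mathcal F=\{T\subseteq B\setminus K:\ \nu(v_T\equiv1)\ge4^{-n}\}.$$
This family is closed under taking subsets, and it contains the set of ones of every $v\in\Gamma$. Thus $|\mathcal F|\ge2^{h-\Delta-2}$. Equivalently, a uniform subset of $B\setminus K$ belongs to $\mathcal F$ with probability at least $2^{-\Delta-2}$.

**Passing to sparse sets.** Let $\pi=\Pr(F\in\mathcal F\mid Y)$ and $r=\lfloor1/(2\sigma)\rfloor\ge1/(4\sigma)$. The union of $r$ independent copies of $F$ contains each cell independently with probability at most $1/2$. Since $\mathcal F$ is closed under subsets, this union belongs to $\mathcal F$ with probability at least $2^{-\Delta-2}$. When it does, so does each copy. Hence $\pi^r\ge2^{-\Delta-2}$, and
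$$1-\pi\le\log\frac1\pi\le\frac{(\Delta+2)\log2}{r}\le3\sigma(\Delta+2).$$

Given $Y$, the set $F$ is independent of $u$, so (1) is exactly the event $F\in\mathcal F$. Taking expectations completes the proof. □

### A.6 Proof of Theorem 5.1

**Hard instances.** Let $n=\lfloor S/2\rfloor\ge S/3$. Take $n$ source states and $n$ sink states. Sinks, and the leftover state if there is one, are absorbing. Under any action, a source stays in place with probability $\gamma$ and otherwise moves to a uniform sink.

The *cells* are the transitions from a source to a sink. Grouping them by $(s,a)$ gives $b=nA$ blocks of size $n$. In instance $u\in\{0,1\}^\Omega$, agents $2,\dots,N$ receive reward $u_c$ on cell $c$. All other rewards are zero, including every reward of agent 1.

Put $w=(N-1)/N$, and let $\bar u(s,a)$ be the mean of a block. At a source, $Q^*(s,a)=w(1-\gamma)\bar u(s,a)+\gamma^2V^*(s)$, so
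$$V^*(s)=\frac{w}{1+\gamma}\max_a\bar u(s,a),\qquad\frac w{1+\gamma}\ge\frac14 .\tag{4}$$

**The shift.** Draw $u$ uniformly. Independently draw a uniform block $B$, and a set $C$ containing each cell of $B$ independently with probability $\beta=48\varepsilon$. Let $u'$ equal $1$ on $C$ and equal $u$ elsewhere.

Let $s$ be the source state of $B$. The entries of $u'$ on $B$ are independent with mean $1/2+24\varepsilon$. By Hoeffding's inequality, except with probability
$$(A+1)e^{-72n\varepsilon^2}\le(A+1)(2A)^{-24}<0.01,$$
all $A$ old block means at $s$ are at most $1/2+6\varepsilon$ and the new mean of $B$ is at least $1/2+18\varepsilon$. In that case, (4) gives $\|Q^*_u-Q^*_{u'}\|\ge3\varepsilon$.

Fix $k\ge0$ and couple two executions with the same seed, transitions and losses. The first uses $u$ throughout. The second shifts to $u'$ at time $k$. Let $y$ and $y'$ be agent 1's outputs at time $k+\tau$. Definition 3.3 applies to both executions, so
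$$\Pr(\|y-y'\|\ge\varepsilon)\ge0.49 .\tag{5}$$

Call rounds $k,\dots,k+\tau-1$ the *window*. We have $y=y'$ unless the window visits the pair of $B$, which has probability at most $\tau/(SA)$. Thus $\tau\ge SA/3$. From now on, suppose that (2) fails.

**Covering the window.** Let $\omega$ be the transitions in the window. Extend them to an infinite i.i.d. sequence, and draw an independent $Z\sim\mathrm{Poisson}(8\tau)$. Let $J$ be the set of cells among the first $Z$ terms.

On $E_0=\{Z\ge\tau\}$, the set $J$ contains every cell visited in the window. The Poisson tail bound gives $\Pr(E_0^c)\le(8e^{-7})^\tau<0.01$.

A given cell has probability $1/(HSAn)$ in each round. So $J$ contains the cells independently, each with probability
$$\rho=1-e^{-8\tau/(HSAn)}\le\frac{24\tau}{HS^2A}.$$
The failure of (2) now implies
$$\rho\Big(1+\frac{\varepsilon M}{SA}\Big)\le24\cdot10^{-5}.\tag{6}$$

Put $F=J\cap C$. Given $B$, enlarge $J\setminus C$ to a set $K$ by independently adding cells outside $J$, with probabilities chosen so that each cell belongs to $K$ with probability exactly $1/2$. This is possible because $\rho\le1/2$.

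Then $K$ is uniform and independent of $B$. Given $(B,K)$, the set $F$ contains each cell of $B\setminus K$ independently with probability $\sigma=2\rho\beta$.

Let $X=(X_k^1,\dots,X_k^N,\xi)$. Since $\xi$ is independent of $u$, we have $I(u;X)\le M$. The auxiliary variables $\mathcal R=(\omega,Z,J,B,C,K)$ are independent of $(u,X)$. Let $E_1$ be the event (1). Lemma 5.2 and (6) give
$$\Pr(E_1^c)\le288\,\rho\,\varepsilon\Big(\frac M{nA}+2\Big)\le864\,\rho\Big(1+\frac{\varepsilon M}{SA}\Big)<0.21 .$$
With $E=E_0\cap E_1$, inequality (5) yields
$$\Pr\big(\{\|y-y'\|\ge\varepsilon\}\cap E\big)\ge\tfrac14 .\tag{7}$$

**Change of measure.** Let $f(X,\omega,v)$ be the expected disagreement at time $k+\tau$ when the window starts from $X$, has transitions $\omega$, and uses reward table $v$. The expectation is over the losses in the window. Then
$$e_{k+\tau}:=\mathbb Ef(X,\omega,u)$$
is the average of $\mathbb ED_{k+\tau}$ over the unshifted instances.

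On $E_0$, the function $f$ depends on $v$ only through $v_J$. The restriction $u'_J$ equals $1$ on $F$ and equals $u$ on $J\setminus C\subseteq K$. This has two consequences:

- $f(X,\omega,u')\mathbf 1_E$ is determined by $(X,\mathcal R,u_K)$;
- it equals $f(X,\omega,u)\mathbf 1_E$ whenever $u_F\equiv1$.

Because $\mathcal R$ is independent of $(u,X)$, the probability of $u_F\equiv1$ given $(X,\mathcal R,u_K)$ is the left side of (1). Therefore
$$e_{k+\tau}\ \ge\ \mathbb E\big[f(X,\omega,u')\mathbf 1_E\mathbf 1\{u_F\equiv1\}\big]\ \ge\ 4^{-n}\,\mathbb E\big[f(X,\omega,u')\mathbf 1_E\big].\tag{8}$$

**Conclusion.** Agent 1 has the same state at time $k$ and the same observations in both executions. Its output $Q^{1,\varnothing}$ under total message loss is therefore the same in both. Also, $E$ does not involve the losses in the window. Applying Lemma 5.1 to each execution, and using (7) and (8), we obtain
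$$\frac\varepsilon4\le\mathbb E\big[\|y-y'\|\mathbf 1_E\big]\le\Lambda e_{k+\tau}+\Lambda\,\mathbb E\big[f(X,\omega,u')\mathbf 1_E\big]\le2\Lambda4^ne_{k+\tau}.$$

This holds for every $k$. There are finitely many instances $u$, and $4^n\le2^S$, so one of them satisfies (3). In particular, the algorithm is not exact. All these instances share one kernel, so knowing $P$ does not help. □

### A.7 Proofs of Corollaries 5.1 and 5.2

*Proof of Corollary 5.1.* For (i), the lower bound is Theorem 5.1 with $M\ge SA$. For the upper bound, apply Theorem 4.1 with $d_{\min}=1/(SA)$ and the largest $m\le S$ that fits in $M$ bits. Then $m=\tilde\Omega(\min\{S,M/(SA)\})$ and $\tau=\tilde O(S^2A/m)$.

For (ii), the lower bound follows from $SA+\varepsilon M\le2\varepsilon M$. In the stated range, Algorithm 2 uses $\tilde O(mSA)$ bits. The term $HS^2A/(\varepsilon m)$ is at least both $H^5SA/\varepsilon^2$ and $N$, so it bounds the recovery time up to logarithms. □

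*Proof of Corollary 5.2.* Suppose that (2) fails. Repeat Appendix A.6 with $f$ defined as the indicator that some message is sent in the window. The derivations of (7) and (8) are unchanged.

If neither execution sends a message, then $y=y'$. Hence $1/4\le(1+4^n)\,\mathbb Ef(X,\omega,u)$ for every $k$. By hypothesis the right side tends to zero, a contradiction. □

### A.8 Proof of Theorem 5.2

We show that agent $i$'s state is a random access code for the reward table, and apply the standard entropy bound for such codes (Ambainis et al., 2002).

Use the instances of Appendix A.6, with $u$ uniform and with $i$ as the agent whose rewards are zero. Define $e_t$ as there. Exactness gives $e_t\to0$.

For a cell $c=(s,a,s')$, shift the kernel at time $k$ so that $(s,a)$ leads to $s'$ with probability one. The new optimal Q-function satisfies $Q^*_{\rm new}(s,a)=wu_c$. The law of the window's transitions has density at most $(nH)^\tau$ with respect to the unshifted law. By Lemma 5.1, the shifted execution satisfies
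$$\mathbb E\|Q^i_{k+\tau}-Q^{i,\varnothing}\|\le\Lambda(nH)^\tau e_{k+\tau}\longrightarrow0\qquad(k\to\infty).$$

Guess $u_c=1$ exactly when $Q^{i,\varnothing}(s,a)>w/2$. Since $w/2\ge1/4$ and $\varepsilon\le1/8$, the recovery guarantee and Markov's inequality show that the guess is wrong with probability at most $1/4+o(1)$.

The guess can be computed from $(X_k^i,\xi)$ and independently simulated transitions, because agent $i$ receives zero rewards and no messages. Let $h_2$ be the binary entropy function. Subadditivity and Fano's inequality give
$$M_i\ge I(u;X_k^i,\xi)\ge\sum_c\big(1-\mathrm{Ent}(u_c\mid X_k^i,\xi)\big)\ge n^2A\big(1-h_2(\tfrac14+o(1))\big).$$
Let $k\to\infty$, and use $1-h_2(1/4)>0.18$ and $n\ge S/3$. □

### A.9 Proof of Proposition 5.1

Suppose that an algorithm has recovery time $\tau$, and fix any kernel. Give agent 1 zero rewards and the other agents independent Bernoulli$(1/2)$ rewards. Compare this execution with one in which those other rewards become identically $1$ at time $k$.

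The two optimal Q-functions differ by $wH/2\ge1/4\ge3\varepsilon$, where $w=(N-1)/N$. Under the coupling of Appendix A.6, agent 1's outputs therefore satisfy $\mathbb E\|y-y'\|\ge\varepsilon/2$.

The shifted window has density at most $2^{(N-1)\tau}$ with respect to the unshifted one, and $Q^{1,\varnothing}$ is common to both executions. Lemma 5.1 gives
$$\varepsilon/2\le\Lambda\big(1+2^{(N-1)\tau}\big)\,\mathbb ED_{k+\tau}\qquad\text{for every }k,$$
where the expectation is under the unshifted instance. Hence the algorithm is not exact. No bound on memory was used. □
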